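# Adaptive estimation of composite densities under local differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a density on $\mathbb R^d$ of the form $g\circ G$, with an unknown Hölder function $g$ and an unknown Hölder submersion $G:\mathbb R^d\to\mathbb R^k$, when only locally private views of the observations are available. For all smoothness levels and all $k<d$ we determine, up to logarithms, the non-interactive minimax rates at a point and in the sup-norm, and we attain them adaptively. The two rates can differ by a power of the sample size. For $k=1$ and $k=d-1$ we also determine the pointwise rate under arbitrary interaction. With or without interaction, composition does not remove the curse of dimensionality. The estimators rest on a substitute for the double convolution of Goldenshluger and Lepski. It is built from the Thue–Morse word and applies to curved kernels that do not commute. It also yields the exact sup-norm rate without privacy.

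## 1 Introduction

Suppose that $n$ data holders own random vectors
$$X_i\overset{\text{iid}}{\sim}f,\qquad i\in\{1,\dots,n\},$$
in $\mathbb R^d$, and that each discloses only an $\alpha$-differentially private view. For $d=1$, Schluttenhofer and Johannes (2022) estimate $f(t)$ by selecting among kernel estimators in the manner of Goldenshluger and Lepski. In their minimax rate, privacy replaces $n$ by $N=n\alpha^2$ and doubles the dimension. In several dimensions, a main purpose of such selection rules is to exploit unknown low-dimensional structure. We ask what becomes of the doubling rule in the basic nonlinear model of this kind, $f=g\circ G$, where $G:\mathbb R^d\to\mathbb R^k$ has smoothness $\beta>1$ and $g$ has smoothness $\gamma>0$.

Put $d_\beta=k+(d-k)/\beta$. Up to logarithms, the minimax squared error is $N^{-2/\kappa}$ with the following exponents, where $N=n$ in the first row.

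| Data | Loss | Exponent |
|---|---|---|
| raw | sup-norm | $\kappa_0=2+\max\{\frac d\beta,\ \frac{d_\beta}\gamma\}$ |
| private, interactive | at a point | $\kappa_{\rm int}=2+\max\{\frac{2d}\beta,\ \frac{2d_{\beta\wedge2}}\gamma\}$ |
| private, non-interactive | at a point | $\kappa_{\rm pt}=2+\max\{\frac{2d}\beta,\ \frac{d_\beta+d-\min(1/\beta,\,1-1/\beta)}\gamma\}$ |
| private, non-interactive | sup-norm | $\kappa_{\sup}=2+\max\{\frac{2d}\beta,\ \frac{d_\beta+d}\gamma\}$ |

The second row is a lower bound for every $k$, and we attain it for $k\in\{1,d-1\}$. For a scalar inner function the doubling rule therefore holds if interaction is allowed and $\beta\le2$. Further smoothness of $G$ does not improve the second term of $\kappa_{\rm int}$. No private procedure beats $N^{-2\gamma/(2\gamma+d+k)}$ by more than a logarithmic factor, although the raw rate tends to the $k$-dimensional one as $\beta\to\infty$. For example, if $d=5$, $k=\gamma=1$ and $\beta=4$, the four exponents are $4$, $8$, $8.75$ and $9$, while doubling would predict $6$.

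Section 2 fixes the model, states the main theorem and discusses earlier work. Section 3 treats non-interactive mechanisms and raw data. It contains the new kernels, the lower bounds and an oracle inequality. Section 4 treats interactive mechanisms. Standard inequalities are recalled in the appendix.

## 2 Review on composite functions and local differential privacy

**Composite densities.** Fix $1\le k<d$, an integer $b\ge2$ and $L\ge3$, and put $m=d-k$. We write $B(x,r)$ for a closed Euclidean ball and $B_r=B(0,r)$. The norm $\|\cdot\|_{C^s}$ is the maximum, over components, of the sup-norms of the derivatives of order less than $s$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of order $\lceil s\rceil-1$.

**Definition 2.1.** For $0<\gamma\le b$ and $1<\beta\le b$, let $\mathcal F=\mathcal F(\gamma,\beta)$ be the set of densities $f$ on $\mathbb R^d$ such that $f=g\circ G$ on $B_2$, where
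$$\|g\|_{C^\gamma(\mathbb R^k)}\le L,\qquad\|G\|_{C^\beta(B_2)}\le L,\qquad DG\,DG^\top\succeq L^{-2}I_k\ \text{ on }B_2.$$

On $B_2$ such a density satisfies $f\le L$ and $\|f\|_{C^{\gamma\wedge\beta}}\le C$. Throughout, $\alpha\in(0,1]$, $N=n\alpha^2$ is sufficiently large and $\ell=\log N$. Constants depend only on $d,b,L$ and, in statements about $\mathcal F$, on $\gamma,\beta$.

**Related literature.** Without privacy, integrated risks for composite functions are treated by Baraud and Birgé (2014) and Schmidt-Hieber (2020). The closest work to ours is Juditsky, Lepski and Tsybakov (2009), on the sup-norm in Gaussian white noise with $k=1$ and no rank condition. They obtain $\kappa_0$ as a lower bound and attain it for $\gamma,\beta\le2$, where level sets are flat at the relevant scale. We are not aware of a matching upper bound for larger $\beta$, or of private rates for this model.

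**Local differential privacy.** A mechanism is *non-interactive* if, given a public seed, the holders independently release $Z_i\sim\mathbb Q_i(\cdot\mid X_i)$, where $\mathbb Q_i(\cdot\mid x)\le e^\alpha\mathbb Q_i(\cdot\mid x')$ for all $x,x'$. By an *interactive* mechanism we mean any mechanism whose transcript has, with respect to a fixed measure, a conditional density of the form
$$\prod_{i=1}^n\mathsf q_i(z,x_i),\qquad\mathsf q_i(z,x)\le e^\alpha\mathsf q_i(z,x').\tag{2.1}$$
This covers sequential protocols, and also blackboard protocols that return to a holder within a total budget $\alpha$.

Our mechanisms use *randomised response*. To release $y\in[-1,1]$, a holder outputs $\pm z_\alpha$ with probabilities $(1\pm y/z_\alpha)/2$, where $z_\alpha=(e^\alpha+1)/(e^\alpha-1)\le3/\alpha$. The output is $\alpha$-private and has mean $y$.

**Private minimax theory.** The pointwise loss is $|\hat f(0)-f(0)|^2$ and the sup-norm loss is $\sup_{B_1}|\hat f-f|^2$. The minimax risk is the infimum, over mechanisms and estimators, of the maximal expected loss over $\mathcal F$.

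**Theorem 2.2 (Minimax rates).**

(a) The non-interactive minimax risk lies between $c(N\ell^2)^{-2/\kappa}$ and $C(N/\ell^2)^{-2/\kappa}$, with $\kappa=\kappa_{\rm pt}$ for the pointwise loss and $\kappa=\kappa_{\sup}$ for the sup-norm loss. The upper bounds are attained without knowledge of $\gamma$ and $\beta$.

(b) The interactive pointwise minimax risk is at least $c(N\ell^2)^{-2/\kappa_{\rm int}}$. If $k\in\{1,d-1\}$, it is at most $\ell^CN^{-2/\kappa_{\rm int}}$.

(c) With raw data, the sup-norm minimax risk is of exact order $(n/\log n)^{-2/\kappa_0}$. This is also attained without knowledge of $\gamma$ and $\beta$.

The theorem combines Theorem 3.6, Corollary 3.11 and Theorems 4.1 and 4.3. We do not determine the exact logarithmic factors in (a) and (b), the interactive pointwise rate for $2\le k\le d-2$, or the interactive sup-norm rate. All our procedures use $k$, $b$ and $L$.

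**Related literature.** Private density estimation over classical smoothness classes is studied by Duchi, Jordan and Wainwright (2018), Butucea et al. (2020), Kroll (2021) and, with anisotropy along known axes, Albert et al. (2024). Cai, Chakraborty and Vuursteen (2025) study the logarithmic cost of unknown smoothness. Rohde and Steinberger (2020) show that the total variation modulus governs linear functionals on convex classes. This explains the doubling rule, but $\mathcal F$ is not convex. Gains from interaction in other problems appear in Butucea, Rohde and Steinberger (2023) and Acharya et al. (2022).

**Adaptivity under privacy constraints.** If $G$ were known, one would average along its level set through $t$. Selecting that level set from the data meets two obstacles.

First, Goldenshluger and Lepski (2008) compare two kernels through their composition, and they need the kernels to commute. Averages along curved level sets do not. We replace the identity $ST=TS$ by the approximate identities $STTS\approx TSST$, $STTSTSST\approx TSSTSTTS$, and so on. Each doubling of the word gains one order of accuracy.

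Second, the number of candidates is a power of $N$. Splitting the privacy budget among them, as Schluttenhofer and Johannes (2022) do for bandwidths, is too expensive, and their release does not provide composed kernels. We recover all kernels from one randomised response per holder.

**Related literature.** Thue–Morse identities in nilpotent groups go back to Mal'cev (1953) and Neumann and Taylor (1963). For the contraction of commutators of maps near the identity see Ghys (1993). Closed alternating paths are a classical tool for sums of superpositions (Diliberto and Straus, 1951). We combine pairwise estimators by a min–max, as in Juditsky and Nemirovski (2020). Our release is a factorisation mechanism (Edmonds, Nikolov and Ullman, 2020) based on random Fourier features (Rahimi and Recht, 2007).

## 3 Privatised kernel density estimation

We treat three cases together: "pt" and "sup" for the two private problems, and "0" for raw data, where $N=n$. Put
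$$v_0(h,\rho)=h^k\rho^m,\qquad v_{\sup}(h,\rho)=h^d\,v_0(h,\rho),\qquad v_{\rm pt}(h,\rho)=h^{d-1}\min(\rho,h/\rho)\,v_0(h,\rho).$$
We write $v$ and $\kappa$ for the quantities of the case at hand. The exponents are defined so that, for $\varepsilon<1$,
$$\varepsilon^{\kappa-2}=\min\big\{v(\varepsilon^{1/\beta},\varepsilon^{1/\beta}),\ v(\varepsilon^{1/\gamma},\varepsilon^{1/(\gamma\beta)})\big\}.\tag{3.1}$$
Let $M=N/\ell^2$ in the private cases and $M=N/\ell$ for raw data. Let $\mathcal T=\{0\}$ in the case pt. Otherwise let $\mathcal T\subseteq B_1$ be a $1/N$-net with at most $CN^d$ points. We describe the estimator at $t=0$. For other $t\in\mathcal T$ all kernels are translated by $t$.

### 3.1 Upper bound

**Increments.** Put $\delta=1/(4b^2(d+1))$ and $q=b/\delta$. Let $c_1\le1/2$ be a small constant, fixed in Lemma 3.4. Choose a smooth kernel $K$ supported in $\{c_1/2\le|x|\le c_1\}$, with integral one and vanishing moments of orders $1,\dots,2b$. Write $K_h=h^{-d}K(\cdot/h)$ and
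$$I(\Gamma)=\int\Gamma f,\qquad\psi_h=K_h-K_{2h},\qquad\Delta_h=I(\psi_h).$$
The function $\psi_h$ is supported in $B_h$ and annihilates polynomials of degree at most $2b$. Let $\mathcal H$ be the set of powers of two in $[1/N,N^{-\delta}]$, with minimum $\underline h$ and maximum $\bar h$. Then
$$I(K_{\underline h})=I(K_{2\bar h})+\sum_{h\in\mathcal H}\Delta_h.\tag{3.2}$$

**Shifts.** Consider the polynomial maps $\Psi:\mathbb R^d\to\mathbb R^k\times\mathbb R^m$ of degree at most $b$, with coefficients in $N^{-b}\mathbb Z\cap[-2L,2L]$, such that $\Psi(0)=0$ and $\|D\Psi(0)^{-1}\|\le2L$. By the inverse function theorem,
$$S_a(x)=\Psi^{-1}\big(\Psi(x)+(0,a)\big)$$
is defined for $(a,x)\in\mathbb R^m\times\mathbb R^d$ in a fixed neighbourhood of the origin. It preserves the first $k$ components of $\Psi$. We extend it to all $x$ by multiplying $S_a(x)-x$ by a fixed smooth cut-off that equals one near the origin.

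This defines a set $\mathcal S$ of at most $N^C$ *shifts*. Uniformly over $\mathcal S$, the derivatives of each order of $(a,x)\mapsto S_a(x)-x$ are bounded, $S_0=\mathrm{id}$, and the $d\times m$ matrix $J_S=\partial_aS_a(0)|_{a=0}$ has singular values in $[c,C]$.

**Thue–Morse kernels.** For $S,T\in\mathcal S$ and small $a,a'$ define
$$U_0=S_a,\qquad\bar U_0=T_{a'},\qquad U_{j+1}=\bar U_j\circ U_j,\qquad\bar U_{j+1}=U_j\circ\bar U_j.$$
Read in order of application, $U_q$ is the word $STTS\cdots$ of length $2^q$, and $\bar U_q$ has the two letters exchanged. Let $W_i$ and $\bar W_i$ be the compositions of their first $i$ letters. Put $\mathsf s_i=1$ if the $i$th letter of $U_q$ is $S$, $\mathsf s_i=-1$ if it is $T$, and $\mathsf s_{2^q+1}=0$. Set
$$\mathcal M\varphi=\sum_{i=1}^{2^q}\frac{\mathsf s_i-\mathsf s_{i+1}}2\,\big(\varphi\circ W_i+\varphi\circ\bar W_i\big).$$
For $q=1$ and translations, this is $\varphi(\cdot+a)+\varphi(\cdot+a')-\varphi(\cdot+a+a')$, the combination behind the double convolution.

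Fix a smooth probability density $\nu$ on $\mathbb R^m$ supported in $B(e_1/2,c_1)$. Choose $\varsigma\in\{\pm1\}$ with $\varsigma\langle J_Se_1,J_Te_1\rangle\ge0$. For $1/N\le h\le\rho\le N^{-\delta}$, let $a/\rho$ and $\varsigma a'/\rho$ be independent with density $\nu$. Define the kernel $\Gamma^{S,T}_{h,\rho}$ by
$$\int\Gamma^{S,T}_{h,\rho}\,\varphi=\mathbb E_{a,a'}\int\psi_h\,\mathcal M\varphi.$$

**Mechanisms.** Let $\mathcal L$ be the set of powers of two in $[1,N]$. For $\lambda\in\mathcal L$ define $\Phi_\lambda:\mathbb R^d\setminus\{0\}\to\mathbb R^p$ by
$$\Phi_\lambda(x)=\lambda x\quad(\text{sup},\ p=d),\qquad\Phi_\lambda(x)=\Big(\log|x|+\lambda|x|,\ \frac{\lambda x}{|x|}\Big)\quad(\text{pt},\ p=d+1).$$
Holder $i$ independently draws $\lambda_i$ uniformly from $\mathcal L$, a phase $\vartheta_i$ uniformly from $[0,2\pi]$, and $w_i$ from the density $\pi_p(w)\propto(1+|w|^2)^{-p}$ on $\mathbb R^p$. The holder publishes these together with the randomised response $Z_i$ to
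$$\cos\big(w_i\cdot\Phi_{\lambda_i}(X_i)+\vartheta_i\big).$$
This mechanism is non-interactive, $\alpha$-private and the same for all holders. Lemma 3.5 gives an unbiased estimator $\hat I(\Gamma)$ of $I(\Gamma)$ for each kernel above. With raw data, $\hat I(\Gamma)$ is the mean of the $\Gamma(X_i)$.

**Estimators.** Let $\mathcal R_h=\{\rho\in\mathcal H:\rho\ge h\}\cup\{\infty\}$. Define
$$\hat\Delta_{h,h}=\hat I(\psi_h),\qquad\hat\Delta_{h,\infty}=0,\qquad\hat\Delta_{h,\rho}=\min_{S\in\mathcal S}\max_{T\in\mathcal S}\hat I\big(\Gamma^{S,T}_{h,\rho}\big)\quad(h<\rho<\infty).\tag{3.3}$$
To these three estimators we attach the approximation errors $0$, $|\Delta_h|$ and
$$\min_S\max_T\Big(\big|I(\Gamma^{S,T}_{h,\rho})-\Delta_h\big|\vee\big|I(\Gamma^{T,S}_{h,\rho})-\Delta_h\big|\Big).\tag{3.4}$$
Let $\mathrm{bias}(h,\rho)$ be the largest approximation error among the lengths $\eta\le\rho$ in $\mathcal R_h$. Finally put $\sigma(h,\infty)=0$ and, for finite $\rho$,
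$$V(h,\rho)=\frac1{M\,v(h,\rho)},\qquad\sigma(h,\rho)=C_0\big(V(h,\rho)^{1/2}\vee V(h,\rho)\big).$$

**Proposition 3.1 (Risk bound).** There is a constant $C_0$ such that the following holds for every density with $f\le L$ on $B_2$. With probability at least $1-1/N$, for all $t\in\mathcal T$, $h\in\mathcal H$ and $\rho\in\mathcal R_h$,
$$|\hat\Delta_{h,\rho}-\Delta_h|\le\mathrm{bias}(h,\rho)+\sigma(h,\rho),\qquad|\hat I(K_{2\bar h})-I(K_{2\bar h})|\le\sigma(\bar h,\bar h).$$
If $f\in\mathcal F$, then $\mathrm{bias}(h,\infty)\le Ch^{\gamma\wedge\beta}$ and, for finite $\rho$,
$$\mathrm{bias}(h,\rho)\le C\begin{cases}\rho^{\beta\gamma},&\gamma\le1,\\ h^\beta+h^{\gamma-1}\rho^\beta,&\gamma>1.\end{cases}\tag{3.5}$$

*Proof.* At most $N^C$ kernels occur. By Lemmas 3.4 and 3.5 and a union bound, with probability at least $1-1/N$ each of them is estimated within the corresponding $\sigma$. Let $S^*$ attain the minimum in (3.4). Then
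$$\min_S\hat I\big(\Gamma^{S,S^*}_{h,\rho}\big)\le\hat\Delta_{h,\rho}\le\max_T\hat I\big(\Gamma^{S^*,T}_{h,\rho}\big),$$
which proves the first assertion.

If $f\in\mathcal F$, then $f$, $f\circ W_i$ and $f\circ\bar W_i$ are bounded in $C^{\gamma\wedge\beta}$ near the origin. Their integrals against $\psi_h$ are thus $O(h^{\gamma\wedge\beta})$, which bounds $\mathrm{bias}(h,\infty)$. Inequality (3.5) follows from Lemma 3.3. ∎

**Lemma 3.2 (Key argument).** Let $|a|,|a'|\le\rho\le N^{-\delta}$.

(i) We have $\|U_q-\bar U_q\|_\infty\le C\rho^{q+1}$.

(ii) The function $\mathcal M\varphi-\varphi+\frac12(\varphi\circ U_q-\varphi\circ\bar U_q)$ is a sum of $2^q$ terms $\pm(\varphi\circ S_a-\varphi)\circ W$, with $W$ among the $W_i,\bar W_i$, $0\le i<2^q$. The same holds with $-\frac12$ in place of $\frac12$ and $T_{a'}$ in place of $S_a$.

*Proof.* (i) Put $u_j=\bar U_j-\mathrm{id}$ and $r_j=U_j-\bar U_j$. By the chain rule, $u_j$, $r_j$ and their derivatives of each order are $O(\rho)$. Moreover,
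$$\begin{aligned}r_{j+1}&=(r_j-r_j\circ\bar U_j)+(u_j\circ U_j-u_j\circ\bar U_j)\\&=-\int_0^1Dr_j(\mathrm{id}+su_j)\,u_j\,ds+\int_0^1Du_j(\bar U_j+sr_j)\,r_j\,ds.\end{aligned}$$
Write $\|\cdot\|_{(l)}$ for the largest sup-norm of a derivative of order at most $l$. The last display gives $\|r_{j+1}\|_{(l)}\le C\rho\|r_j\|_{(l+1)}$. Iterating $q$ times proves (i).

(ii) Put $\partial_i=\varphi\circ W_i-\varphi\circ W_{i-1}$ and define $\bar\partial_i$ likewise, with $W_0=\bar W_0=\mathrm{id}$. Summation by parts and telescoping give
$$\mathcal M\varphi-\varphi=\tfrac12\sum_i\mathsf s_i(\partial_i+\bar\partial_i),\qquad\tfrac12(\varphi\circ U_q-\varphi\circ\bar U_q)=\tfrac12\sum_i(\partial_i-\bar\partial_i).$$
The sum of these expressions is $\sum_{\mathsf s_i=1}\partial_i-\sum_{\mathsf s_i=-1}\bar\partial_i$, which contains only $S$-steps. Their difference contains only $T$-steps. ∎

So $\mathcal M$ nearly reproduces every Hölder function that is nearly invariant under one of the two shifts, whatever the other shift is.

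**Lemma 3.3 (Approximation).** For $f=g\circ G\in\mathcal F$ there is $S\in\mathcal S$ with $\|DG(0)J_S\|\le CN^{-b}$ and the following property. For all $T\in\mathcal S$ and $1/N\le h\le\rho\le N^{-\delta}$, both errors in (3.4) are bounded by the right side of (3.5).

*Proof.* Let $P$ be the Taylor polynomial of $G-G(0)$ of degree $\lceil\beta\rceil-1$. Let the rows of $Q$ be an orthonormal basis of $\ker DG(0)$. Round the coefficients of $x\mapsto(P(x),Qx)$ to $N^{-b}\mathbb Z$, and let $S$ be the resulting shift. The bound on $DG(0)J_S$ is immediate. Since $S_a$ preserves the rounded $P$ and $N^{-b}\le\rho^\beta$,
$$|G(S_ax)-G(x)|\le C\rho^\beta\qquad\text{for }|a|\le\rho,\ x=O(\rho).$$

Apply Lemma 3.2 to $\varphi=f$. As $\rho^{q+1}\le N^{-b}\le h^\beta$, we have $|f\circ U_q-f\circ\bar U_q|\le Ch^{\beta(\gamma\wedge1)}$ on $B_h$. It remains to bound $\int\psi_h\,(g\circ G_1-g\circ G_0)$, where $G_0=G\circ W$ and $G_1=G\circ S_a\circ W$. These maps are bounded in $C^\beta$ near the origin, and $|G_1-G_0|\le C\rho^\beta$ on $B_h$. For $\gamma\le1$ this finishes the proof.

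For $\gamma>1$ the function $g$ is Lipschitz. Replacing $G_0,G_1$ by their Taylor polynomials $P_0,P_1$ at the origin therefore costs $O(h^\beta)$. Write
$$g\circ P_1-g\circ P_0=(P_1-P_0)\cdot\int_0^1\nabla g\big(P_0+s(P_1-P_0)\big)\,ds.$$
The first factor is a polynomial of degree at most $b$ and of size $O(\rho^\beta)$ on $B_h$. The second is bounded in $C^{\gamma-1}$, so on $B_h$ it is a polynomial of degree at most $b$ up to $O(h^{\gamma-1})$. The product of the two polynomials is annihilated by $\psi_h$. ∎

Put $\mu=1+\rho^2/h$. We call a smooth function $\Gamma$ an *$(h,\rho)$-kernel* if it is supported in $\{c\rho\le|x|\le C\rho\}$ and
$$\|\Gamma\|_\infty\le\frac C{h^k\rho^m},\qquad\|Y_1\cdots Y_j\Gamma\|_1\le C\quad(0\le j\le2d+2),\tag{3.6}$$
where each $Y_i$ is one of the vector fields $h\partial_1,\dots,h\partial_d$ and $\mu^{-1}x\cdot\nabla$. The last field expresses smoothness along rays from the point of estimation. Curvature enters through $\rho^2/h$, and this causes the elbow of $\kappa_{\rm pt}$ at $\beta=2$.

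**Lemma 3.4 (Size of the kernels).** If $c_1$ is small enough, then $\Gamma^{S,T}_{h,\rho}$ is an $(h,\rho)$-kernel. The functions $\psi_h$ and $K_{2h}$ are $(h,h)$-kernels.

*Proof.* The second claim follows by scaling. For the first, note that the empty word does not occur in $\mathcal M$. It thus suffices to treat the image $\Gamma=W_*\mathsf p$ of
$$\mathsf p(z)=\rho^{-2m}\nu(a/\rho)\,\nu(\varsigma a'/\rho)\,\psi_h(x),\qquad z=(a,a',x),$$
under a word $W(z)$ with $i$ letters $S$ and $i'$ letters $T$, where $1\le i+i'\le2^q$. We assume $i\ge1$; the case $i'\ge1$ is symmetric. The derivatives of $W$ are bounded, and
$$W(z)=x+iJ_Sa+i'J_Ta'+O(|z|^2).$$
By the choice of $\varsigma$ we have $|iJ_Se_1+i'\varsigma J_Te_1|\ge c$. This gives the support condition when $c_1$ is small.

For fixed $a,a'$ the map $x\mapsto W(z)$ is a diffeomorphism close to the identity, so $\Gamma$ is smooth. A pair $(a,a')$ contributes to $\Gamma(y)$ only if $|W(a,a',0)-y|\le Ch$. Since $\partial_aW=iJ_S+O(\rho)$, for fixed $a'$ this confines $a$ to a set of diameter $Ch$. Hence $|\Gamma|\le Ch^{-d}(h/\rho)^m$, as required.

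For the derivatives we lift vector fields. If $DW\,\tilde Y=Y\circ W$, integration by parts gives
$$\operatorname{div}(Y\,W_*\mathsf p)=W_*\operatorname{div}(\tilde Y\mathsf p).$$
Lifts of $h\partial_l$ and of $\mu^{-1}x\cdot\nabla$ are
$$\big(0,0,h(\partial_xW)^{-1}e_l\big)\qquad\text{and}\qquad\mu^{-1}z+\mu^{-1}\big(0,0,(\partial_xW)^{-1}(W-DW\,z)\big).$$
Pass to the variables $(a/\rho,a'/\rho,x/h)$, in which $\mathsf p\,dz$ has a fixed smooth density with compact support. Both lifts then have bounded derivatives of each order on this support. Indeed, $W-DW\,z$ vanishes to second order at the origin, so it contributes $O(\rho^2/(\mu h))=O(1)$. Since $W_*$ contracts $L^1$ and each $\operatorname{div}Y_i$ is a bounded constant, iteration proves (3.6). ∎

**Lemma 3.5 (Concentration).**

(i) Let $\Phi_\lambda$ be any measurable map into $\mathbb R^p$. Suppose that $\Gamma=\tilde\Gamma\circ\Phi_\lambda$ with $\tilde\Gamma\in C_c^\infty(\mathbb R^p)$, $\|\tilde\Gamma\|_\infty\le A_\infty$ and $\|(1-\nabla^2)^p\tilde\Gamma\|_1\le A_1$. Then there is an unbiased estimator such that, with probability at least $1-2e^{-y}$,
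$$|\hat I(\Gamma)-I(\Gamma)|\le C\sqrt{y\ell A_1A_\infty/N}+Cy\ell A_1/N.$$

(ii) For every constant $C'$ there is $C_0$ such that, in each of the three cases, every $(h,\rho)$-kernel with $h,\rho\in\mathcal H$ is estimated within $\sigma(h,\rho)$ with probability at least $1-N^{-C'}$.

*Proof.* (i) Write $\tilde\Gamma(u)=\int\mathsf a(w)e^{\mathrm iw\cdot u}dw$. Let $\hat I(\Gamma)$ be the mean of
$$\xi_i=2|\mathcal L|\,\mathbf 1\{\lambda_i=\lambda\}\,Z_i\,\operatorname{Re}\big(\mathsf a(w_i)e^{-\mathrm i\vartheta_i}\big)/\pi_p(w_i).$$
Averaging over $Z_i$, $\vartheta_i$, $w_i$ and $\lambda_i$ gives $\mathbb E(\xi_i\mid X_i)=\Gamma(X_i)$. Up to a constant, $\mathsf a/\pi_p$ is the Fourier transform of $(1-\nabla^2)^p\tilde\Gamma$. Therefore $|\mathsf a|/\pi_p\le CA_1$ and, by Parseval,
$$\int|\mathsf a|^2/\pi_p=C\int\tilde\Gamma\,(1-\nabla^2)^p\tilde\Gamma\le CA_\infty A_1.$$
Thus $|\xi_i|\le C\ell A_1/\alpha$ and $\mathbb E\xi_i^2\le C\ell A_1A_\infty/\alpha^2$. Now use Proposition 5.1 and $n\alpha\ge N$.

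(ii) With raw data, $\|\Gamma\|_\infty$ and $\mathbb E\Gamma(X_1)^2$ are at most $C/v_0$, and Proposition 5.1 applies directly. In the private cases it suffices to verify (i) with $A_\infty=C/v_0$ and $A_1=Cv_0/v$. In the case sup, take $\lambda=1/h$ and $\tilde\Gamma(u)=\Gamma(hu)$. Then (3.6) gives $A_1=Ch^{-d}$, also for translated kernels.

In the case pt, take $\lambda=\rho/h$, so that $\mu=1+\lambda\rho$. Let $r(s)$ be the inverse of $r\mapsto\log r+\lambda r$. Choose a smooth $\chi$ supported in $[-\frac12,\frac12]$ with $\chi(0)=1$, and put
$$\tilde\Gamma(s,u)=\Gamma\big(r(s)u/\lambda\big)\,\chi(|u|-\lambda),\qquad(s,u)\in\mathbb R\times\mathbb R^d.$$
Then $\tilde\Gamma\circ\Phi_\lambda=\Gamma$, and $r\asymp\rho$ on the support. With $\zeta=1/(1+\lambda r)$ we have $r'=r\zeta$ and $\zeta'=-(1-\zeta)\zeta^2$. On the first factor, $\partial_{u_l}$ acts as $(r/\rho)\,h\partial_l$ and $\partial_s$ acts as $(\mu\zeta)\,\mu^{-1}x\cdot\nabla$. The functions $r/\rho$, $\mu\zeta$ and $\chi(|u|-\lambda)$ are bounded on the support, as are their derivatives of each order.

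Finally, $ds\asymp\mu\,dr/\rho$. For $F$ supported where $|x|\asymp\rho$, polar coordinates therefore give
$$\iint_{||u|-\lambda|\le1/2}\big|F(r(s)u/\lambda)\big|\,du\,ds\le C\lambda^{d-1}\mu\rho^{-d}\|F\|_1.$$
By (3.6) we may take $A_1=C\mu/(h^{d-1}\rho)\asymp v_0/v_{\rm pt}$. ∎

### 3.2 Lower bound

**Theorem 3.6 (Lower bound).** The non-interactive minimax risks are at least $c(N\ell^2)^{-2/\kappa_{\rm pt}}$ for the pointwise loss and $c(N\ell^2)^{-2/\kappa_{\sup}}$ for the sup-norm loss. With raw data, the sup-norm minimax risk is at least $c(n/\log n)^{-2/\kappa_0}$.

*Proof.* Fix a density $p_0$ supported outside $B_2$, and $0<c_0\le1/2$ with $c_0|B_2|\le1/4$. For $|u|\le c_0/2$ define the density
$$f[u]=(c_0+u)\mathbf 1_{B_2}+\Big(1-\int_{B_2}(c_0+u)\Big)p_0.$$
Write $x=(y,z)\in\mathbb R^k\times\mathbb R^m$. Let $\chi$ denote a smooth function supported in a unit ball, with $0\le\chi\le\chi(0)=1$. We choose a small constant $c_2$ and then a small constant $c_3$. Let $\varepsilon=(N\ell^2)^{-1/\kappa}$. In both constructions below, $u=g\circ G-c_0$ and $u'=g\circ G'-c_0$.

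*Construction A.* Let $r=\varepsilon^{1/\beta}$. Let $g-c_0$ be $c_3$ times a fixed smooth compactly supported function that equals $y_1$ for $|y|\le3$. Take
$$G(x)=y,\qquad G'(x)=y+c_2\varepsilon\chi(x/r)e_1.$$
Both densities belong to $\mathcal F$, and $u'-u=c_2c_3\varepsilon\chi(\cdot/r)$. The hypothesis of Lemma 3.7 holds with $\iota=Cc_3^2\varepsilon^2r^{2d}$.

*Construction B.* Let $h=\varepsilon^{1/\gamma}$ and $r=h^{1/\beta}$. Choose a smooth $\varphi$ on $\mathbb R^k$ supported in $\{|y|<c_2\}$, with $\varphi(0)=1$ and vanishing moments of orders $0,\dots,m-1$. Take
$$g(y)=c_0+c_3\varepsilon\varphi(y/h),\qquad G(x)=y-p_\omega(z),\qquad G'(x)=G(x)+c_2h\chi(z/r)e_1,$$
where
$$p_\omega(z)=Az+y_0\quad(\text{sup}),\qquad p_\omega(z)=Az+y_0|z|^2\quad(\text{pt}).\tag{3.7}$$
Here $\omega=(A,y_0)$ is uniform on the ball of radius $c_2$ in $\mathbb R^{k\times m}\times\mathbb R^k$. Both densities belong to $\mathcal F$, because $\varepsilon=h^\gamma$, $h=r^\beta$ and $\partial_yG=\partial_yG'=I_k$. We have
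$$u-u'=c_3\varepsilon\,\Xi\Big(\frac{y-p_\omega(z)}h,\frac zr\Big),\qquad\Xi(\eta,\zeta)=\varphi(\eta)-\varphi\big(\eta+c_2\chi(\zeta)e_1\big).$$
This difference equals $c_3\varepsilon$ at $(p_\omega(0),0)\in B_1$, which is the origin in the case pt. By Lemma 3.8, the hypothesis of Lemma 3.7 holds with $\iota=Cc_3^2\varepsilon^2\ell^2v(h,r)$.

By (3.1), one of the constructions has $N\iota\le Cc_3^2$. For small $c_3$, Lemma 3.7 then gives a pair whose transcripts have Kullback–Leibler divergence at most $1/2$. Proposition 5.3(i) proves the private bounds.

For raw data take $\varepsilon=(n/\log n)^{-1/\kappa_0}$ and $\omega=0$. In either construction, translate $\chi(\cdot/r)$ to $n^c$ disjoint positions with centres in the unit ball. The $\chi^2$-divergence between $f[u']$ and $f[u]$ is at most $C\|u'-u\|^2_{L^2(B_2)}$. By (3.1), for one of the constructions this is at most $Cc_3^2(\log n)/n$. Proposition 5.3(ii) completes the proof. ∎

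The next lemma is a variant of the information bounds of Duchi, Jordan and Wainwright (2018) and Duchi and Rogers (2019).

**Lemma 3.7 (Information).** Let $(u_\omega,u'_\omega)$ be a random pair of functions bounded by $c_0/2$, such that
$$\mathbb E_\omega\Big(\int_{B_2}\phi\,(u_\omega-u'_\omega)\Big)^2\le\iota\qquad\text{whenever }|\phi|\le1.$$
Suppose that the mechanism is non-interactive, or that it is interactive and $u_\omega$ does not depend on $\omega$. Then $\mathbb E_\omega\,\mathrm{KL}(\mathbb P_{f[u_\omega]},\mathbb P_{f[u'_\omega]})\le CN\iota$.

*Proof.* Write $f,f'$ for the two densities. Since $\int\phi(f-f')=\int_{B_2}(\phi-\int\phi p_0)(u_\omega-u'_\omega)$, we have
$$\mathbb E_\omega\Big(\int\phi(f-f')\Big)^2\le4\|\phi\|_\infty^2\,\iota.\tag{3.8}$$

In the non-interactive case, condition on the seed. Let $\mathsf q_i(\cdot,x)\in[e^{-\alpha},e^\alpha]$ be the density of $\mathbb Q_i(\cdot\mid x)$ with respect to $\mathbb Q_i(\cdot\mid0)$. Bounding KL by $\chi^2$ for each holder gives
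$$\mathrm{KL}\le e\sum_i\int\Big(\int(\mathsf q_i(z,\cdot)-1)(f-f')\Big)^2\,\mathbb Q_i(dz\mid0).$$
Now apply (3.8) with $|\mathsf q_i-1|\le2\alpha$.

In the interactive case, put $\phi_{i,z}=\mathsf q_i(z,\cdot)/\int\mathsf q_i(z,\cdot)f-1$ and $D_i(z)=\int\phi_{i,z}(f'-f)$. By (2.1), the likelihood ratio of the transcript is $\prod_i(1+D_i)$. Each factor is itself the likelihood ratio obtained by changing only the law of $X_i$, so $\mathbb E_fD_i=0$. Also $1+D_i\ge1/e$, and on this range $-\log(1+D)\le-D+D^2$. Hence $\mathrm{KL}\le\sum_i\mathbb E_fD_i^2$. Neither $\mathbb P_f$ nor $\phi_{i,z}$ depends on $\omega$, and $|\phi_{i,z}|\le2\alpha$. So (3.8) applies again. ∎

**Lemma 3.8 (Random level sets).** Let $\Xi(\eta,\zeta)$ be a fixed bounded function supported in $\{|\eta|\le1,|\zeta|\le1\}$, whose moments in $\eta$ of orders $0,\dots,m-1$ vanish for every $\zeta$. Let $h\le1/2$ and $h\le r\le2$. Put $\Xi_\omega(x)=\Xi((y-p_\omega(z))/h,z/r)$, with $p_\omega$ as in (3.7). Then, in both private cases,
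$$\mathbb E_\omega\Big(\int_{B_2}\phi\,\Xi_\omega\Big)^2\le C\,v(h,r)\log^2(1/h)\qquad\text{whenever }|\phi|\le1.$$

*Proof.* Suppose first that $\phi$ is supported in $B_2\cap(\mathbb R^k\times D)$, where $D\subseteq\{|z|\le r\}$. Parseval's identity in $y$ gives
$$\int\phi\,\Xi_\omega=\iint F(\xi,z)\,e^{\mathrm i\langle\omega,\Theta(\xi,z)\rangle}\,d\xi\,dz,\qquad|F|\le Ch^k\min\big(1,(h|\xi|)^m\big)\,|\hat\phi(\xi,z)|.$$
Here $F$ does not depend on $\omega$, and $\Theta=(\xi z^\top,\xi)$ in the case sup and $\Theta=(\xi z^\top,\xi|z|^2)$ in the case pt.

The density of $\omega$ has a nonnegative integrable majorant whose Fourier transform is supported in the unit ball. For example, take a multiple of the squared Fourier transform of an even nonnegative bump supported in the ball of radius $1/2$. Integrate the squared modulus against this majorant and use $2|FF'|\le|F|^2+|F'|^2$. We obtain
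$$\mathbb E_\omega\Big(\int\phi\,\Xi_\omega\Big)^2\le C\iint|F(\xi,z)|^2\,\mathrm{vol}(\xi,z)\,d\xi\,dz,\tag{3.9}$$
where $\mathrm{vol}(\xi,z)$ is the measure of $\{(\xi',z')\in\mathbb R^k\times D:|\Theta(\xi',z')-\Theta(\xi,z)|\le1\}$.

In the case sup, take $D=\{|z|\le r\}$. The constraint implies $|\xi'-\xi|\le1$ and $|\xi||z'-z|\le3$, so $\mathrm{vol}\le C|\xi|^{-m}$. As $\|\phi\|_2^2\le Cr^m$, the right side of (3.9) is at most $Ch^{2k+m}r^m=Cv_{\sup}(h,r)$.

In the case pt, take a shell $D=\{\rho/2<|z|\le\rho\}$ with $h\le\rho\le r$. There $\Xi_\omega$ vanishes unless $|y|\le C\rho$, so we may assume $\|\phi\|_2^2\le C\rho^d$. The constraint has three consequences.

- Given $z'$, the vector $\xi'$ lies in a set of diameter at most $4/\rho$.
- Applying $\xi'z'^\top-\xi z^\top$ to unit vectors orthogonal to $z'$ gives $\operatorname{dist}(z,\mathbb Rz')\le1/|\xi|$. Hence $\operatorname{dist}(z',\mathbb Rz)\le2/|\xi|$.
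- We have $\big||\xi'||z'|^j-|\xi||z|^j\big|\le1$ for $j=1,2$. Multiplying the first inequality by $|z'|\le2$ and comparing with the second gives $\big||z'|-|z|\big|\le6/(|\xi|\rho)$.

Consequently
$$\mathrm{vol}(\xi,z)\le C\rho^{-k}|\xi|^{1-m}\min\big(\rho,1/(|\xi|\rho)\big).$$
The right side of (3.9) is thus at most $Ch^{2k+m-1}\rho^m\min(\rho,h/\rho)=Cv_{\rm pt}(h,\rho)$. The region $|z|\le h$ contributes at most $Ch^{2d}=Cv_{\rm pt}(h,h)$ to the squared integral. Since $v_{\rm pt}$ is nondecreasing in $\rho$, the triangle inequality over the $O(\log(1/h))$ shells finishes the proof. ∎

**Remark 3.9.** The rank condition cannot be dropped in Theorem 2.2(c). For $k=1$ and $G(x)=|x|^2/4$, compare $g=c_0$ with $g=c_0+c_3h^\gamma\chi(\cdot/h)$. The $\chi^2$-divergence of the densities is $O(h^{2\gamma+d/2})$, so the exponent is at least $2+d/(2\gamma)$. This exceeds $\kappa_0$ when $d\ge3$ and $\beta$ is large.

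### 3.3 Adaptation

The min–max in (3.3) has removed the unknown geometry. At each resolution $h$ only the ordered parameter $\rho$ remains. We select it by the rule of Schluttenhofer and Johannes (2022), here with deterministic penalties:
$$\hat A_h(\rho)=\max_{\eta\in\mathcal R_h,\ \eta\le\rho}\big\{|\hat\Delta_{h,\rho}-\hat\Delta_{h,\eta}|-\sigma(h,\rho)-\sigma(h,\eta)\big\}_+,\qquad\hat\rho_h\in\arg\min_{\rho\in\mathcal R_h}\big\{\hat A_h(\rho)+\sigma(h,\rho)\big\}.$$
For $t\in\mathcal T$, let $\hat f(t)$ be the projection of $\hat I(K_{2\bar h})+\sum_h\hat\Delta_{h,\hat\rho_h}$ onto $[0,L]$. For the sup-norm loss, extend $\hat f$ to $B_1$ by its value at a nearest point of $\mathcal T$.

**Theorem 3.10 (Oracle inequality).** For every density with $f\le L$ on $B_2$,
$$\mathbb E\max_{t\in\mathcal T}|\hat f(t)-f(t)|^2\le\max_{t\in\mathcal T}\Big(|I(K_{\underline h})-f(t)|+\sigma(\bar h,\bar h)+5\sum_{h\in\mathcal H}\min_{\rho\in\mathcal R_h}\{\mathrm{bias}(h,\rho)+\sigma(h,\rho)\}\Big)^2+\frac{L^2}N.$$

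**Corollary 3.11.** In each of the three cases, and for all $0<\gamma\le b$ and $1<\beta\le b$, the maximal risk of $\hat f$ over $\mathcal F(\gamma,\beta)$ is at most $CM^{-2/\kappa}$.

*Proof of Theorem 3.10.* On the event of Proposition 3.1 we have $\hat A_h(\rho)\le2\,\mathrm{bias}(h,\rho)$. The definition of $\hat\rho_h$ gives, for every $\rho$,
$$|\hat\Delta_{h,\hat\rho_h}-\hat\Delta_{h,\rho}|\le\hat A_h(\rho\vee\hat\rho_h)+\sigma(h,\rho)+\sigma(h,\hat\rho_h)\le2\hat A_h(\rho)+2\sigma(h,\rho).$$
Hence $|\hat\Delta_{h,\hat\rho_h}-\Delta_h|\le5\,\mathrm{bias}(h,\rho)+3\sigma(h,\rho)$. Sum over $h$ and use (3.2). Off the event, the loss is at most $L^2$. ∎

*Proof of Corollary 3.11.* Put $\varepsilon=M^{-1/\kappa}$, $h_0=\varepsilon^{1/\beta}$, $h_*=\varepsilon^{1/\gamma}$ and $r=h_*^{1/\beta}$. By (3.1), both $V(h_0,h_0)$ and $V(h_*,r)$ are at most $\varepsilon^2$. We have $(\gamma\wedge1)\kappa\in[1,2d+2]$. It follows that the scales chosen below lie in $[1/N,M^{-2\delta}]$, and that the errors due to $\underline h$ and to the net are $O(N^{-(\gamma\wedge1)})=O(\varepsilon)$. Rounding a length to a power of two affects only constants.

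If $\gamma\ge\beta$, take $\rho=h$ for $h\ge h_0$ and $\rho=\infty$ for $h<h_0$. Both parts of the sum are geometric and are $O(\varepsilon)$.

Let $\gamma<\beta$. Write $\mathsf b(h,\rho)=\rho^{\beta\gamma}$ if $\gamma\le1$ and $\mathsf b(h,\rho)=h^{\gamma-1}\rho^\beta$ otherwise, so that $\mathsf b(h_*,r)=\varepsilon$. Define
$$h_1=\rho_1=r^{1+(\beta-1)/(4d)}\quad(\gamma\le1),\qquad h_1=h_0,\quad\rho_1=h_0^{1-(\gamma-1)/(2\beta)}\quad(\gamma>1).$$
For $h\le\rho\le1$ we have $v(\rho,\rho)\ge(\rho/h)\,v(h,\rho)$ and $v(h,\rho)\ge(\rho/h)\,v(h,h)$. Use the first inequality at $(h_*,r)$ if $\gamma\le1$, and the second at $(h_1,\rho_1)$ if $\gamma>1$. We find that both $\mathsf b$ and $V^{1/2}$ are at most $\varepsilon^{1+c}$ at $(h_1,\rho_1)$, for some $c>0$.

For $h_*\le h\le h_1$, choose $\rho$ so that $(\log h,\log\rho)$ lies on the segment from $(\log h_*,\log r)$ to $(\log h_1,\log\rho_1)$. Then $\rho\ge h$. Both $\log\mathsf b$ and $\log V$ are convex along the segment, and $h_1/h_*$ is a positive power of $1/\varepsilon$. So $\mathsf b$ and $V^{1/2}$ are at most $\varepsilon(h_*/h)^{c'}$ for some $c'>0$, and these terms sum to $O(\varepsilon)$. For $\gamma>1$, the additional terms $h^\beta$ in (3.5) sum to $O(h_0^\beta)=O(\varepsilon)$.

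Finally take $\rho=\infty$ for $h<h_*$ and $\rho=h$ for $h>h_1$. These two geometric sums, and $\sigma(\bar h,\bar h)$, are again $O(\varepsilon)$. ∎

## 4 Interactive density estimation

### 4.1 Upper bound

In Construction B the two densities differ only near the origin, but the level set carrying their difference crosses all of $B_2$. An interactive mechanism can find it at a large scale and follow it inwards. We do so by alternately estimating a direction and flattening the windows around it. Without privacy, this kind of iteration is due to Hristache, Juditsky and Spokoiny (2001). The procedure of this section uses $\gamma$ and $\beta$.

**Theorem 4.1 (Risk bound).** Let $k\in\{1,d-1\}$. There is a mechanism with $O(\ell)$ rounds, which asks each holder at most once, and an estimator whose maximal pointwise risk over $\mathcal F$ is at most $\ell^CN^{-2/\kappa_{\rm int}}$.

*Proof.* If $k=d-1$ or $\gamma\ge\beta$, then $\kappa_{\rm int}=\kappa_{\rm pt}$ and Corollary 3.11 applies. So let $k=1$ and $\gamma<\beta$. Put
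$$\bar\beta=\beta\wedge2,\qquad\varepsilon=N^{-1/\kappa_{\rm int}},\qquad h=\varepsilon^{1/\gamma},\qquad r=h^{1/\bar\beta},\qquad h_0=\varepsilon^{1/\beta}.$$
Then
$$N\varepsilon^2(hr^{d-1})^2\ge1,\qquad N\varepsilon^2h_0^{2d}\ge1.\tag{4.1}$$
Let $u=\nabla G(0)/|\nabla G(0)|$. Given a unit vector $\hat u$ and $\theta\le1$, let $D$ be the linear map that multiplies $\hat u$ by $\theta$ and fixes $\hat u^\perp$.

Start with any $\hat u$ and $\theta=1$. While $\theta\ge\ell^2h/r$, run the round of Lemma 4.2 with fresh holders. If it says "stop", leave the loop. Otherwise update $\hat u$ and halve $\theta$. This uses at most half of the holders. With probability at least $1-C\ell/N^2$, all rounds are correct. We project the final estimate onto $[0,L]$, so failure events of probability $O(1/N)$ are harmless.

*The loop was stopped, or $\gamma\le1$.* Then $|f-f(0)|\le\ell^C\varepsilon$ on $DB_r$. After a stop this is Lemma 4.2. Otherwise $\theta<\ell^2h/r$, and it follows from $|G-G(0)|\le C(\theta r+r^{\bar\beta})\le C\ell^2h$ on $DB_r$. The remaining holders release $\mathbf 1\{X_i\in DB_r\}$ by randomised response. We divide the mean by $|DB_r|\ge chr^{d-1}$. By (4.1), the standard deviation is $O(\varepsilon)$.

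*The loop was completed and $1<\gamma<\beta$.* Now $\sin\angle(\hat u,u)\le\theta<\ell^2h/r$. For dyadic $h'\in[h,h_0]$, choose $\rho$ on the logarithmic segment from $(h,r)$ to $(h_0,h_0)$. The inequalities
$$\rho^2\le h'\le\rho\le N^{-\delta},\qquad\theta\rho\le\ell^2h',\qquad h'^{\,\gamma-1}\rho^\beta\le\varepsilon,\qquad N\varepsilon^2(h'\rho^{d-1})^2\ge1$$
hold at both ends, and hence along the segment. Estimate $\Delta_{h'}$ by the min–max in (3.3), restricted to shifts with $|\hat u^\top J_S|\le C\theta$. These include the shift of Lemma 3.3, so the approximation error is $O(\varepsilon)$.

The restricted kernels are smooth along $\hat u^\perp$. Indeed, in the notation of the proof of Lemma 3.4, every unit vector $w\perp\hat u$ equals $iJ_Sa_w+O(\theta)$ for some $a_w=O(1)$. The field $\rho\partial_w$ has the lift
$$\big(\rho a_w,\ 0,\ \rho(\partial_xW)^{-1}(w-\partial_aW\,a_w)\big).$$
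In the rescaled variables this lift and its derivatives are $O(1+\rho(\theta+\rho)/h')=O(\ell^2)$. So the $L^1$-bounds in (3.6) extend to these fields, with $\ell^C$ in place of $C$.

For the remaining holders, use the mechanism of Section 3.1 with
$$\Phi_{1/h'}(x)=\big(\hat u\cdot x/h',\ x_\perp/\rho\big)\in\mathbb R^d,$$
where $x_\perp$ denotes the coordinates of $x$ in $\hat u^\perp$. Lemma 3.5(i) applies with $A_1,A_\infty\le\ell^C/(h'\rho^{d-1})$. With probability at least $1-1/N$, every $\Delta_{h'}$ is thus estimated within $\ell^C\varepsilon$. The same holds for $I(K_{2h'})$ at the largest $h'$, where $\rho\asymp h'$. The sum of these estimands is $f(0)+O(h^\gamma)$, which completes the proof. ∎

**Lemma 4.2 (Key argument).** In the above notation, let $\ell^2h/r\le\theta\le1$ and $\sin\angle(\hat u,u)\le\theta$. One round with $cn/\ell$ holders returns either "stop" or a unit vector $\hat u'$, such that with probability at least $1-N^{-2}$:

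- after "stop", $|f-f(0)|\le C\ell^{d+5}\varepsilon$ on $DB_r$;
- otherwise, $\sin\angle(\hat u',u)\le\theta/2$.

*Proof.* *Step 1: rescaling.* Put $F=f\circ D$ and $H=\theta^{-1}G\circ D$, so that $F=g(\theta H)$ near the origin. Set
$$s_0=h/\theta,\qquad\eta=s_0/r\le\ell^{-2},\qquad\rho=r^2/(\ell^2s_0)\in[r,\ell^{-2}].$$
Let $Q_j=B_{20j\rho}$ for $1\le j\le j^*=\lceil\log_2N\rceil$. Since $1\le|\theta^{-1}Du|\le\sqrt2$, we have $|\nabla H(0)|\asymp1$. Also $|\nabla H(x)-\nabla H(x')|\le C\theta^{-1}|x-x'|^{\bar\beta-1}$ and $\theta^{-1}r^{\bar\beta-1}=\eta$. Hence $\nabla H$ varies by $O(\eta)$ over distances $O(r)$, and by $O(\eta\ell\rho/r)=O(1/\ell)$ on $2Q_{j^*}$.

Let $\chi$ be a smooth probability density supported in $B_1$, and $\chi_s=s^{-d}\chi(\cdot/s)$. The scales $s$ range over $s_0,2s_0,\dots,s^*$, where $r/2<s^*\le r$. Define $F_{s_0}=\chi_{s_0}*F$ and $F_{2s}=\chi_{2s}*F_s$. Then $F_s=k_s*F$, where $k_s$ is supported in $B_{2s}$ and its derivatives of order $i$ are $O(s^{-d-i})$. Put
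$$\Sigma_{s,j}=s^2\int_{Q_j}\nabla F_s\nabla F_s^\top,\qquad E_{s,j}=(\operatorname{tr}\Sigma_{s,j})^{1/2},\qquad\tau=\ell^{d+4}\varepsilon\,(s_0\rho^{d-1})^{1/2}.$$
We write $|w|_\Sigma=(w^\top\Sigma w)^{1/2}$.

*Step 2: the round.* For a public white noise $\mathbb W$, consider the vector field
$$\phi(x')=\int_{Q_j}s\nabla k_s(x-x')\,\mathbb W(dx).$$
The vector $\int\phi F=\theta^{-1}\mathbb E[\phi(D^{-1}X_1)\mid\mathbb W]$ has law $\mathcal N(0,\Sigma_{s,j})$. For each $(s,j)$ draw $\lceil C\ell\rceil$ independent such fields. Assign to each coordinate of each field a separate group of at least $cn/\ell^4$ holders. They release that coordinate of $\phi(D^{-1}X_i)$, truncated at $\pm\ell s^{-d/2}$, by rescaled randomised response.

Each coordinate of $\phi(x')$ is centred Gaussian with variance at most $Cs^{-d}$. The expected truncation error is therefore at most $Cs^{-d/2}e^{-c\ell^2}$, which is negligible by Markov's inequality. By Proposition 5.1, all vectors $\int\phi F$ are estimated within $C\ell^{7/2}\theta^{-1}s_0^{-d/2}N^{-1/2}$ with probability at least $1-N^{-3}$. This error is at most $\tau/\ell$, because (4.1) gives
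$$N\varepsilon^2\theta^2s_0^{d+1}\rho^{d-1}=N\varepsilon^2h^2(r/\ell)^{2(d-1)}\ge\ell^{-2(d-1)}.$$
Let $\hat\Sigma_{s,j}$ be the empirical second moment matrix of the estimates. By Proposition 5.2, with probability at least $1-N^{-2}$,
$$\tfrac12|w|_{\Sigma_{s,j}}-\tau/\ell\le|w|_{\hat\Sigma_{s,j}}\le2|w|_{\Sigma_{s,j}}+\tau/\ell\tag{4.2}$$
for all $s,j$ and all unit vectors $w$. We work on this event.

Put $\hat E_{s,j}=(\operatorname{tr}\hat\Sigma_{s,j})^{1/2}$ and choose $(s,j)$ to maximise $2^{-j}\hat E_{s,j}$. If the maximum is at most $\tau$, return "stop". Otherwise return $\hat u'\propto D^{-1}\hat w$, where $\hat w$ is a top unit eigenvector of $\hat\Sigma_{s,j}$.

*Step 3: two deterministic facts.* Fix $x\in Q_{j^*}$. Taylor expansion of $g$ gives, for $|z|\le2$,
$$F(x+s_0z)=F(x)+P\big(\nabla H(x)\cdot z\big)+O\big(\varepsilon+\eta\|P\|\big).$$
Here $P$ is a polynomial of degree at most $b$ without constant term, and $\|P\|$ is the norm of its coefficients. Convolution with $\chi$ preserves the leading term of a polynomial. By compactness, the gradient of $\chi*P(\nabla H(x)\cdot\,)$ therefore has $L^2(B_1)$-norm at least $c\|P\|$. Absorbing the term $\eta\|P\|$, we see that $F$ oscillates on $B(x,s_0)$ by at most $C(\varepsilon+\Omega_0(x))$, where
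$$\Omega_0(x)^2=s_0^{-d}\int_{B(x,s_0)}|s_0\nabla F_{s_0}|^2.$$
Put $\Omega=\Omega_0+\sum_{s<s^*}|F_{2s}-F_s|$. The $L^2$-norm of $F_{2s}-F_s$ on a set is at most $2s$ times that of $\nabla F_s$ on its $2s$-neighbourhood. Hence, for all scales $s$, all $j$ and $|x'-x|\le s_0$,
$$|F(x')-F_s(x)|\le C\big(\varepsilon+\Omega(x)\big),\qquad\|\Omega\|_{L^2(B_{(20j-2)\rho})}\le C\ell\max_{s'}E_{s',j}.\tag{4.3}$$

Next, the map
$$\Lambda_x(x')=x'+\frac{\nabla H(x)}{|\nabla H(x)|^2}\big[H(x')-H(x)-\nabla H(x)\cdot(x'-x)\big]$$
straightens the level sets. That is, $F=F^x\circ\Lambda_x$, where $F^x$ is constant in all directions orthogonal to $\nabla H(x)$. We have $\Lambda_x(x)=x$ and $D\Lambda_x=I+O(\eta)$ on $B(x,3r)$. Also $D\Lambda_0=I+O(1/\ell)$ on $Q_1$. Write $w_0=\nabla H(0)/|\nabla H(0)|$.

*Step 4: the answer is "stop".* Then $E_{s,1}\le C\tau$ for all $s$. For $|a|\le2r$, let $Z_a$ be the cylinder with centre $aw_0$, axis $w_0$, radius $\rho$ and height $s_0$. The set $\Lambda_0^{-1}Z_a\subseteq B_{4\rho}$ has volume of order $s_0\rho^{d-1}$. Each of its points is within $s_0$ of a point where $F=F^0(aw_0)$.

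Let $\mathsf m(a)$ be the mean of $F_{s^*}\circ\Lambda_0^{-1}$ over $Z_a$. By (4.3) and the Cauchy–Schwarz inequality,
$$|F^0(aw_0)-\mathsf m(a)|\le C\varepsilon+\frac{C\ell\tau}{(s_0\rho^{d-1})^{1/2}},\qquad|\mathsf m'(a)|\le\frac{C\tau}{r\,(s_0\rho^{d-1})^{1/2}}.$$
Thus $|F^0(aw_0)-F^0(0)|\le C\ell^{d+5}\varepsilon$ for $|a|\le2r$. Since $\Lambda_0B_r\subseteq B_{2r}$, the first claim follows.

*Step 5: the answer is a direction.* Let $(s,j)$ be the maximiser and $E=E_{s,j}$. All $E_{s',j'}$ are bounded by a constant, and $\tau\ge N^{-1/2}$ by (4.1). Hence $j<j^*$. From (4.2) and maximality,
$$E\asymp\hat E_{s,j}\ge\tau,\qquad\max_{s'}E_{s',j+1}\le CE.$$

Let $x\in Q_j$, let $w\perp\nabla H(x)$ with $|w|\le1$, and put $\mathsf k(x')=s\,\partial_wk_s(x-x')$. Since $F^x$ is constant along $w$, a change of variables gives
$$0=\int\mathsf k\,\big(F^x-F_s(x)\big)=\int_{B(x,3s)}(\mathsf k\circ\Lambda_x)\,|\det D\Lambda_x|\,\big(F-F_s(x)\big).$$
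The weight in the last integral differs from $\mathsf k$ by $O(\eta s^{-d})$. Therefore
$$s|\partial_wF_s(x)|\le C\eta s^{-d}\int_{B(x,3s)}|F-F_s(x)|.$$
Split $F(x')-F_s(x)$ into $F(x')-F_s(x')$ and $F_s(x')-F_s(x)$. By (4.3) and the bound on $E_{s,j+1}$, the right side has $L^2(Q_j)$-norm at most $C\eta(\varepsilon|Q_j|^{1/2}+\ell E)$. This is $O(E/\ell)$, because $\eta\le\ell^{-2}$, $\eta^2\rho\le s_0$ and $|Q_j|\le C(\ell\rho)^d$.

A unit vector $w\perp w_0$ is within $O(1/\ell)$ of $\nabla H(x)^\perp$ for every $x\in Q_j$. Hence $|w|_{\Sigma_{s,j}}\le CE/\ell$, and (4.2) gives $|w|_{\hat\Sigma_{s,j}}\le C\hat E_{s,j}/\ell$. The top eigenvalue of $\hat\Sigma_{s,j}$ is at least $\hat E_{s,j}^2/d$. So $\hat w=\pm w_0+\mathsf e$ with $|\mathsf e|\le C/\ell$.

Finally, $\theta D^{-1}w_0$ is a multiple of $u$ of length at least $1/\sqrt2$. The vector $\theta D^{-1}\mathsf e$ has length at most $|\mathsf e|$ and lies within $2\theta|\mathsf e|$ of $\mathbb Ru$. Therefore $\sin\angle(\hat u',u)\le C\theta/\ell\le\theta/2$. ∎

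### 4.2 Lower bound

**Theorem 4.3 (Lower bound).** For every $k<d$, the interactive pointwise minimax risk is at least $c(N\ell^2)^{-2/\kappa_{\rm int}}$.

*Proof.* Note that
$$\kappa_{\rm int}-2=\max\{2d/\beta,\ 2d_\beta/\gamma,\ (d+k)/\gamma\}.$$
Put $\varepsilon=(N\ell^2)^{-1/\kappa_{\rm int}}$ and $h=\varepsilon^{1/\gamma}$. We give three pairs, each separated by order $\varepsilon$ at the origin, in which $u$ is not random.

First, Construction A has $\iota=Cc_3^2\varepsilon^{2+2d/\beta}$. Second, Construction B with $\omega=0$ has $\|u-u'\|_1\le Cc_3\varepsilon h^{d_\beta}$, and hence $\iota=Cc_3^2\varepsilon^{2+2d_\beta/\gamma}$.

For the third pair we hide a whole level set. With the quadratic $p_\omega$ of (3.7), take
$$u=0,\qquad u'_\omega(x)=c_3\varepsilon\,\varphi\big((y-p_\omega(z))/h\big).$$
Both densities belong to $\mathcal F$. Lemma 3.8 with $\Xi(\eta,\zeta)=\varphi(\eta)\mathbf 1\{|\zeta|\le1\}$ and $r=2$ gives $\iota=Cc_3^2\ell^2\varepsilon^{2+(d+k)/\gamma}$.

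For one of the three pairs, $N\iota\le Cc_3^2$. Lemma 3.7 and Proposition 5.3(i) finish the proof. ∎

## 5 Appendix

**Proposition 5.1 (Bernstein's inequality; Comte, 2017, Lemma B.2).** Let $\xi_1,\dots,\xi_n$ be iid with $|\xi_1|\le B$ and variance at most $s^2$. With probability at least $1-2e^{-y}$, their mean is within $2s\sqrt{y/n}+4By/n$ of $\mathbb E\xi_1$.

**Proposition 5.2 (Gaussian samples; a consequence of Davidson and Szarek, 2001, Theorem II.13).** Let $\xi_1,\dots,\xi_R$ be iid $\mathcal N(0,\Sigma)$ in $\mathbb R^d$, with $R\ge16d$. With probability at least $1-2e^{-R/32}$,
$$\tfrac14\Sigma\preceq\frac1R\sum_{i=1}^R\xi_i\xi_i^\top\preceq4\Sigma.$$

**Proposition 5.3 (Reduction to testing; Tsybakov, 2009, Theorems 2.2 and 2.5).** Let $f_0,\dots,f_J$ be pairwise $\varepsilon$-separated in a semi-distance, and let $\mathbb P_j$ be the law of the observations under $f_j$. Every estimator has maximal expected squared distance at least $c\varepsilon^2$, with $c>0$ universal, if either

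(i) $J=1$ and $\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le1/2$, or

(ii) $J\ge2$ and $\max_j\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le(\log J)/10$.

## Bibliography

Acharya, J., Canonne, C. L., Sun, Z. and Tyagi, H. (2022). The role of interactivity in structured estimation. arXiv:2203.06870.

Albert, M., Chevallier, J., Laurent, B. and Sacko, O. (2024). Minimax density estimation in the adversarial framework under local differential privacy. arXiv:2403.18357.

Baraud, Y. and Birgé, L. (2014). Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.* 50.

Butucea, C., Dubois, A., Kroll, M. and Saumard, A. (2020). Local differential privacy: elbow effect in optimal density estimation and adaptation over Besov ellipsoids. *Bernoulli* 26.

Butucea, C., Rohde, A. and Steinberger, L. (2023). Interactive versus non-interactive locally differentially private estimation: two elbows for the quadratic functional. *Ann. Statist.* 51.

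Cai, T. T., Chakraborty, A. and Vuursteen, L. (2025). The cost of adaptation under differential privacy: optimal adaptive federated density estimation. arXiv:2512.14337.

Comte, F. (2017). *Nonparametric Estimation*. Spartacus-Idh.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Diliberto, S. P. and Straus, E. G. (1951). On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific J. Math.* 1.

Duchi, J. C., Jordan, M. I. and Wainwright, M. J. (2018). Minimax optimal procedures for locally private estimation. *J. Amer. Statist. Assoc.* 113.

Duchi, J. and Rogers, R. (2019). Lower bounds for locally private estimation via communication complexity. arXiv:1902.00582.

Edmonds, A., Nikolov, A. and Ullman, J. (2020). The power of factorization mechanisms in local and central differential privacy. *STOC*.

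Ghys, É. (1993). Sur les groupes engendrés par des difféomorphismes proches de l'identité. *Bol. Soc. Brasil. Mat.* 24.

Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* 14.

Hristache, M., Juditsky, A. and Spokoiny, V. (2001). Direct estimation of the index coefficient in a single-index model. *Ann. Statist.* 29.

Juditsky, A., Lepski, O. and Tsybakov, A. (2009). Nonparametric estimation of composite functions. *Ann. Statist.* 37.

Juditsky, A. and Nemirovski, A. (2020). Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Inf. Inference* 9.

Kroll, M. (2021). On density estimation at a fixed point under local differential privacy. *Electron. J. Stat.* 15.

Mal'cev, A. I. (1953). Nilpotent semigroups. *Uch. Zap. Ivanov. Gos. Ped. Inst.* 4.

Neumann, B. H. and Taylor, T. (1963). Subsemigroups of nilpotent groups. *Proc. Roy. Soc. London A* 274.

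Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NIPS*.

Rohde, A. and Steinberger, L. (2020). Geometrizing rates of convergence under local differential privacy constraints. *Ann. Statist.* 48.

Schluttenhofer, S. and Johannes, J. (2022). Adaptive pointwise density estimation under local differential privacy. arXiv:2206.07663.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
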